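\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\title{A cascade of phase transitions for banded matrices at the bandwidths $N/2,\ N/3,\ N/4,\dots$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dependence on $c$ of the limiting spectrum of a non-periodic $N\times N$ real symmetric banded Wigner matrix with bandwidth $b\sim cN$. The spectral edge is analytic in $c\in(0,1)$ except at the points $c=1/k$, where it has a phase transition of order exactly $k+1$. For each $k$, the level density has a transition of the same order at all but finitely many energies inside the spectrum. We compute both jumps. For Gaussian entries we prove a law of large numbers for the inverse participation ratios, and show that the limiting ratio also has a transition of order $k+1$ at $c=1/k$, at energy zero and at all but finitely many other energies. The limit of the total inverse participation ratio is analytic near $c=\frac25$, where Olver and Swan conjectured a phase transition.
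\end{abstract}

\section{Introduction}

Random banded matrices are studied mainly for their localisation transition at bandwidth $b\asymp\sqrt N$. Olver and Swan \cite{OS} proposed that a second transition takes place deep inside the delocalised phase, in the following model.

\begin{definition}
A \emph{real symmetric banded (RSB) Wigner matrix} of bandwidth $b$ is a real symmetric $N\times N$ matrix $H$ whose entries are independent up to symmetry, vanish for $|i-j|\ge b$, and have mean $0$ and variance $1$ for $|i-j|<b$. We assume that their moments of each order are uniformly bounded.
\end{definition}

Let $Q=(\psi^{(1)},\dots,\psi^{(N)})$ be the unit eigenvectors, ordered by eigenvalue, and put
\[
I_4(\psi)=\sum_i|\psi_i|^4,\qquad I_4(Q)=\sum_jI_4(\psi^{(j)}),\qquad Y(Q)=\sum_{i,j}\big(\E|\psi^{(j)}_i|^2\big)^2 .
\]
Olver and Swan proved that the fourth moment of the normalised level density is stationary at $b\sim\frac25N$. In simulations with Gaussian entries they saw peaks of $I_4(Q)$ and $Y(Q)$ near the same place, and they conjectured a phase transition there. A stationary point need not be a singularity, however, and this suggests a different problem.

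\begin{question}
Let $b/N\to c\in(0,1)$. At which $c$, if any, do the limiting eigenvalue and eigenvector statistics fail to be analytic in $c$?
\end{question}

We use the variable $L=1/c$, the length of the matrix measured in bandwidths. The spectral measure of $W=H/\sqrt b$ at an index $i\approx xb$ has a limiting density $\rho(x,E)$, $0\le x\le L$, defined in Section \ref{model}. Set
\[
\sigma(E)=\frac1L\int_0^L\rho(x,E)\,dx,\qquad
\iota(E)=\frac1L\int_0^L\frac{\rho(x,E)^2}{\sigma(E)^2}\,dx,\qquad
y=\int\iota(E)\sigma(E)\,dE .
\]
Here $\sigma$ is the limiting level density, and we write $E_*$ for the right end of its support. All of these quantities depend on $L$.

\begin{definition}
A function is \emph{analytic} on a closed set if it has a real analytic extension to a neighbourhood. Suppose that $F(L)$ is analytic on a closed interval on each side of an integer $k$, and is of class $C^k$ at $k$. We write
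\[
\Delta F=F^{(k+1)}(k+)-F^{(k+1)}(k-),
\]
and say that $F$ has a \emph{transition of order $k+1$} at $k$ if $\Delta F\neq0$.
\end{definition}

Our main result locates the transitions of the level density and gives their sizes.

\begin{theorem}\label{T1}
For each integer $n\ge1$, the edge $E_*$ is analytic on $n\le L\le n+1$, and $\sigma(E)/\sqrt{E_*^2-E^2}$ is positive and analytic on
\[
\Omega_n=\{(E,L):\ n\le L\le n+1,\ |E|\le E_*(L)\}.
\]
At each integer $L=k\ge2$, both $E_*$ and $\sigma(E)$, for fixed $|E|<E_*(k)$, are of class $C^k$, and
\begin{equation}\label{jumps}
\Delta E_*=E_*\,\Pi_k(E_*),\qquad \Delta\sigma(E)=\frac1{\pi k}\im\Pi_k'(E+\ii0),
\end{equation}
where, with $\sigma$ taken at $L=k$,
\begin{equation}\label{Pik}
\Pi_k(z)=(-1)^k\exp\left(k\int\Big(\frac{E}{z-E}-2\log(z-E)\Big)\sigma(E)\,dE\right).
\end{equation}
The edge has a transition of order $k+1$ at $k$, and so does $\sigma(E)$ for all but finitely many $E\in(-E_*,E_*)$.
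\end{theorem}

The functions $\iota$ and $y$ describe the eigenvectors.

\begin{theorem}\label{T2}
Let $H$ have Gaussian entries, let $b/N\to c\in(0,1)$, and let $q_j$ be the $j/N$ quantile of $\sigma$. Then
\[
\frac1N\sum_{j=1}^N\E\big|N I_4(\psi^{(j)})-3\iota(q_j)\big|\to0,\qquad \E|I_4(Q)-3y|\to0,\qquad Y(Q)\to y .
\]
\end{theorem}

\begin{theorem}\label{T3}
For each $n\ge1$, the function $\iota$ is analytic on $\Omega_n$ and $y$ is analytic on $[n,n+1]$. At each integer $L=k\ge2$, both $y$ and $\iota(E)$, for fixed $|E|<E_*(k)$, are of class $C^k$. Moreover $\Delta\iota(0)>0$, and $\iota(E)$ has a transition of order $k+1$ for all but finitely many $E\in(-E_*,E_*)$.
\end{theorem}

In particular, the limits of both eigenvector statistics of \cite{OS} are analytic on $\frac13<c<\frac12$. In the usual sense of a loss of analyticity, they have no phase transition at $\frac25$. The inverse participation ratio at a given energy does have transitions at macroscopic bandwidths, the nearest being of third order at $b=N/2$ and of fourth order at $b=N/3$. We do not prove that these jumps survive the integration over energy that defines $y$.

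Theorem \ref{T1} is proved in Section \ref{global}, and Theorems \ref{T2} and \ref{T3} in Section \ref{vectors}.

\section{Previous Results}

\subsection{Level density}

The existence of a non-semicircular limit for $b\sim cN$, and the integral equation that determines it, are due to Bogachev, Molchanov, Pastur and Khorunzhii \cite{BMP,MPK}; see also Au \cite{Au}. The moments of the limit are given by volumes of polytopes, so it is elementary that each fixed moment is piecewise rational in $c$. This does not settle the regularity of the density or of the edge, which depend on all the moments at once.

Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK1} developed the theory of such equations for a general variance profile, including square root edges and criteria for the support to be an interval. Our Lemmas \ref{bounds} and \ref{boundary} adapt their Perron--Frobenius method. The new part of Theorem \ref{T1} is the dependence on the bandwidth. Singularities of increasing order at the points $1/k$ are known in the unrelated setting of randomly broken intervals \cite{DF}, but we have not found them described for the edge, the density or the eigenvectors of banded matrices.

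\subsection{Eigenvector statistics}

For the transition at $b\asymp\sqrt N$ we refer to Yau and Yin \cite{YY} and Drogin \cite{Dr}. At macroscopic bandwidth, Bourgade, Erd\H{o}s, Yau and Yin \cite{BEYY} proved quantum unique ergodicity for periodic bands, which have no boundary effect. Gaussian fluctuations of eigenvector entries were proved for generalised Wigner matrices by Bourgade and Yau \cite{BY}.

The result closest to Theorem \ref{T2} is the eigenstate thermalisation theorem of Erd\H{o}s and Riabov \cite{ER}. It covers non-periodic bands, and identifies the mass of a bulk eigenvector on a large set of indices. For $I_4(Q)$ we also need the fluctuations of single entries, and control of the eigenvectors near the edges. We obtain both, on average over the eigenvectors, from the two results below and the self-consistent equation for squared resolvent entries of Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY}.

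An event has \emph{overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$. We write $X\prec\Psi$ if, for every $\tau>0$, $|X|\le N^\tau\Psi$ with overwhelming probability.

\begin{proposition}[{\cite[Theorems 1.7 and 4.1, Corollaries 1.10 and 1.14]{AEK2}}]\label{local}
Let $W$ be real symmetric with independent centred Gaussian entries, whose variances satisfy $S_{il}\le C/N$ and $(S^\ell)_{il}\ge1/(CN)$ for a fixed $\ell$. Suppose that the solution of
\begin{equation}\label{discrete}
1/m_i+(Sm)_i=z,\qquad \im m_i<0<\im z,
\end{equation}
is bounded uniformly in $i,z,N$. Then $m$ is $\frac13$-H\"older in $z$, uniformly in $i$ and $N$. For each $\tau>0$, the resolvent $R=(z-W)^{-1}$ satisfies
\[
\max_{i,l}|R_{il}-m_i\delta_{il}|\prec(N\im z)^{-1/2}
\]
uniformly for $\im z\ge N^{\tau-1}$. Also $\psi^{(j)}_i\prec N^{-1/2}$, and there is a constant $C_0$ such that $\|W\|\le C_0$ with overwhelming probability.
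\end{proposition}

\begin{proposition}[{\cite[Theorem 3]{PSSS}}]\label{minami}
Add to a deterministic real symmetric $N\times N$ matrix a direct sum of independent GOE matrices of total size $N$, where a block of size $N'$ has off-diagonal variance $1/N'$. The number $\mathcal N$ of eigenvalues in an interval $I$ satisfies $\E\,\mathcal N(\mathcal N-1)\le(CN|I|)^2$, with an absolute constant $C$.
\end{proposition}

\section{Matrix Model}\label{model}

Let $L\ge1$. Functions on $[0,L]$ are extended by zero, and $Sf(x)=\int_{x-1}^{x+1}f$. The continuum version of \eqref{discrete} is
\begin{equation}\label{qve}
\frac1{g(x)}+Sg(x)=z,\qquad 0\le x\le L .
\end{equation}
For $\im z>0$ it has a unique bounded solution with $v:=-\im g>0$. This solution has the form $g(x)=\int\rho(x,dE)/(z-E)$, where the $\rho(x,\cdot)$ are symmetric probability measures supported in a common bounded interval \cite[Theorem 2.1]{AEK1}. This defines $\rho$, and its average $\sigma$ is the limiting level density of $W$ \cite{MPK}.

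Uniqueness gives $g(L-x)=g(x)$. Differentiating \eqref{qve} in $x$ gives
\begin{equation}\label{ode}
g'(x)=g(x)^2\big(g(x+1)-g(x-1)\big),\qquad 0<x<L,\quad x\ne1,\ L-1 .
\end{equation}
We write
\[
G(z)=\int_0^Lg\,dx,\qquad \cL f=g^{-2}f-Sf .
\]
Since $S$ is compact on $C[0,L]$, the operator $\cL$ is invertible there whenever it is injective. The following two lemmas are proved in the appendix.

\begin{lemma}\label{bounds}
For $\im z>0$ the operator $K=|g|S|g|$ has norm at most $1$ on $L^2$. We have $\int_I|g|^2\le1$ on every interval $I$ of length $1$, and $|g|\le e^4$. Uniformly for bounded $z$, the function $|g|$ is bounded below, $g$ is Lipschitz on $[0,L]$, and $\max v\le C\min v$.

The same holds for \eqref{discrete} with $S_{il}=b^{-1}\mathbf 1(|i-l|<b)$, uniformly for bounded $N/b$, if the index $i$ is given position $i/b$ and mass $1/b$.
\end{lemma}

In particular the measures $\rho(x,\cdot)$ have bounded densities and a common support.

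\begin{lemma}\label{boundary}
(a) As $z\downarrow E_*$ along the real axis, $g$ increases uniformly to a positive solution $g_*$ of \eqref{qve}, at which $\ker\cL$ is spanned by a positive function $h$. No other positive continuous solution of \eqref{qve}, for any real $z$, has a positive function in $\ker\cL$.

(b) The solution $g$ continues analytically in $z$ through each $E\in(-E_*,E_*)$. At such a point $v=\pi\rho(\cdot,E)>0$ and $\cL$ is invertible.
\end{lemma}

\section{Phase transitions on the global scale}\label{global}

The kernel of $S$ is discontinuous, so a linear rescaling of $[0,L]$ does not make \eqref{qve} analytic in $L$. A piecewise linear rescaling does, provided that $L$ stays between two consecutive integers.

\begin{lemma}\label{analytic}
Let $L=n+\theta$ with $0\le\theta\le1$. Let $\phi:[0,2n+1]\to[0,L]$ be the continuous map with $\phi(0)=0$, slope $\theta$ on each $[2j,2j+1]$, and slope $1-\theta$ on each $[2j+1,2j+2]$. Then $E_*$ is analytic on $[n,n+1]$. As maps into $C[0,2n+1]$,
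\begin{enumerate}
\item $g\circ\phi$ is analytic in $(z,\theta)$ near each $z=E\in(-E_*,E_*)$;
\item $g\circ\phi$ is analytic in $(\sqrt{z-E_*},\theta)$ near $z=E_*$;
\item $\rho(\phi(\cdot),E)/\sqrt{E_*^2-E^2}$ is positive and analytic on $\Omega_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\phi(\xi+2)=\phi(\xi)+1$, the function $f=g\circ\phi$ solves
\begin{equation}\label{straight}
1/f+S_\theta f=z,\qquad S_\theta f(\xi)=\int_{\xi-2}^{\xi+2}f\phi' ,
\end{equation}
where $f$ is extended by zero. The compact operator $S_\theta$ is affine in $\theta$.

For $\theta\in\{0,1\}$ the map $\phi$ collapses some intervals, but every function in the range of $S_\theta$ is constant on them. So for all $\theta\in[0,1]$, the solutions of \eqref{straight}, and of its linearisation in $(f,z)$, are exactly the pullbacks of those for \eqref{qve}.

At a point inside the spectrum, Lemma \ref{boundary}(b) and the implicit function theorem give a solution that is analytic in $(z,\theta)$. Its imaginary part is negative, so by uniqueness it equals $g\circ\phi$ when $\im z>0$ and $\theta\in[0,1]$. This proves 1.

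At the edge we prescribe $\gamma=f(0)$ and treat $z$ as an unknown. The derivative of
\[
(f,z)\mapsto(1/f+S_\theta f-z,\ f(0))
\]
is Fredholm of index zero. It is also injective. Indeed, if $\cL u$ is constant, pairing with $h$ shows that the constant is zero, and then $u(0)=0$ forces $u=0$. So the nearby solutions form an analytic family $f(\gamma,\theta)$, $z=Z(\gamma,\theta)$, which is real for real arguments.

Normalise $h(0)=1$. Differentiating once and twice in $\gamma$ at the base point, and pairing with $h$, we find
\[
Z_\gamma=0,\qquad f_\gamma=h\circ\phi,\qquad Z_{\gamma\gamma}\int h=2\int h^3g_*^{-3}>0 .
\]
Hence $Z$ has a critical point in $\gamma$ which depends analytically on $\theta$. There $f$ is positive and $f_\gamma$ is a positive null vector. By Lemma \ref{boundary}(a), for $\theta\in[0,1]$ this solution is $g_*\circ\phi$ and the critical value is $E_*$. Thus $E_*$ is analytic.

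Replace $\gamma$ by an analytic coordinate $\tau$ such that $Z=E_*+\tau^2$ and $\partial_\tau f<0$. For real $z$ just above $E_*$, the solution $g$ is close to $g_*$ and smaller than it, so it corresponds to $\tau=+\sqrt{z-E_*}$. Analytic continuation gives 2. Setting $\tau=\ii\sqrt{E_*-E}$ and taking imaginary parts gives 3 near $E_*$. The rest of 3 follows from 1 and the symmetry in $E$.
\end{proof}

We now fix $k\ge2$ and a real $z\in(-E_*(k),E_*(k))$, and let $L=k+\eps$ with $\eps$ small. The lines
\[
x\in\mathbb Z,\qquad L-x\in\mathbb Z,\qquad L=k
\]
cut this strip of the $(x,L)$ plane into cells.

On each cell, $g$ agrees with a function that is analytic on the closure of the cell. To see this, write $L=n+\theta$. By \eqref{ode}, the vector $(g(j+t))_j$ solves an autonomous polynomial differential equation in $t$, with $n+1$ components for $0<t<\theta$ and $n$ components for $\theta<t<1$. The data at $t=0$ and at $t=1$ are among $g(0),\dots,g(n)$, which are analytic in $\theta$ by Lemma \ref{analytic}.

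By the \emph{jump} across a line we mean the difference of the analytic functions belonging to its two sides.

\begin{lemma}\label{kink}
Let $\eps\ne0$, let $0\le i<L$ be an integer, and put $t=L-x-i$. The jump of $g$ across $t=0$, taken as the side $t>0$ minus the side $t<0$, is
\[
\kappa_i\frac{t^i}{i!}+O(t^{i+1}),\qquad \kappa_i=(-1)^ig(0)\prod_{l=1}^ig(l)^2 .
\]
The jump across $x=j$, for $0\le j<L$, is divisible by $(x-j)^j$.
\end{lemma}

\begin{proof}
Call the jump $J_i(t)$, with $J_i=0$ for $i>L$. Then $J_0(0)=g(L)=g(0)$. For $1\le i<L$, continuity gives $J_i(0)=0$, and \eqref{ode} gives
\[
\partial_t\Big(\frac{J_i}{g_+g_-}\Big)=J_{i+1}-J_{i-1},
\]
where $g_\pm$ are the functions on the two sides. Induction on $m$ shows that $J_i=O(t^{\min(i,m)})$ for all $i$. Comparing leading coefficients then gives $\kappa_i=-g(L-i)^2\kappa_{i-1}$. The reflection $x\mapsto L-x$ yields both the formula and the last assertion.
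\end{proof}

Thus each end of the matrix sends a train of weakening singularities into the interior. The two trains collide when $L$ is an integer, and the next lemma measures the effect. At $L=k$, put
\[
\Pi=\prod_{j=0}^{k-1}\big(-g(j)g(j+1)\big),\qquad
\nu_j^{(p)}=\begin{cases}p,&j=0,k,\\ p(p+1),&0<j<k,\end{cases}\qquad \nu_j=\nu_j^{(1)} .
\]
Sums over $j$ in this section are restricted to $0\le j\le k$.

\begin{lemma}\label{collision}
Let $f$ be $g$, $g^2$ or $v^2$, and let $x$ and $x_1<x_2$ be non-integers. Then $f(x)$ and $\int_{x_1}^{x_2}f$ are of class $C^k$ at $L=k$. For $p=1,2$,
\begin{equation}\label{intjump}
\Delta\int_{x_1}^{x_2}g^p=\int_{x_1}^{x_2}p\,g^{p-1}\Delta g+\Pi\sum_{x_1<j<x_2}\nu_j^{(p)}g(j)^p .
\end{equation}
\end{lemma}

\begin{proof}
For a function $F$ of $L$, let $[F]$ be its analytic continuation from $\eps>0$ minus its continuation from $\eps<0$.

\emph{The contribution of a vertex.} Near $(x,L)=(j,k)$, put $i=k-j$ and use the coordinates $s=x-j$ and $t=L-x-i$, so that $s+t=\eps$. Six cells meet at this point. Reading from left to right, call the pieces of $f$
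\[
\begin{array}{llll}
f_1\ \ (s<0),& f_2\ \ (s,t>0),& f_3\ \ (t<0)&\text{for }\eps>0,\\
f_4\ \ (t>0),& f_5\ \ (s,t<0),& f_6\ \ (s>0)&\text{for }\eps<0.
\end{array}
\]
Pieces outside $0\le x\le L$ are zero. Splitting the integral at $s=0$ and $s=\eps$ gives the exact identity
\begin{equation}\label{split}
\Big[\int_{x_1}^{x_2}f\Big]=\int_{x_1}^{x_2}[f]+\sum_{x_1<j<x_2}\int_0^\eps D_j(s,\eps-s)\,ds,
\end{equation}
where
\begin{align}
D_j&=(f_2-f_3)-(f_4-f_5)\label{D1}\\
&=(f_2-f_1)-(f_6-f_5)+(f_1-f_4)-(f_3-f_6).\label{D2}
\end{align}
By Lemma \ref{kink} and \eqref{D1}, $D_j$ is divisible by $t^i$. The first two brackets of \eqref{D2} are divisible by $s^j$. If $[g]=O(\eps^m)$ at all non-integer $x$, then the last two are divisible by $\eps^m$. In that case
\begin{equation}\label{div}
\text{each homogeneous part of $D_j$ of degree less than $m$ is divisible by $s^jt^i$.}
\end{equation}

\emph{The order of the jump.} By continuity $[g]=O(\eps)$. Suppose that $[g]=\eps^mu(x)+O(\eps^{m+1})$ with $1\le m\le k$. Since $i+j=k$, \eqref{div} shows that the last sum in \eqref{split} is $O(\eps^{m+1})$. Applying $[\,\cdot\,]$ to \eqref{qve} now gives $\cL u=0$. So $u=g^2Su$ is continuous, and $u=0$ by Lemma \ref{boundary}(b).

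By induction $[g]=O(\eps^{k+1})$. Then \eqref{div} gives
\[
D_j=d_j\frac{s^jt^i}{j!\,i!}+\text{terms of higher degree},\qquad
\int_0^\eps D_j\,ds=d_j\frac{\eps^{k+1}}{(k+1)!}+O(\eps^{k+2}).
\]
This proves the $C^k$ assertions.

\emph{The coefficients $d_j$ for $f=g^p$.} The coefficient of $t^i/i!$ in the jump of $g^p$ across $t=0$ is
\[
\mu_0=g(0)^p,\qquad \mu_i=p\,g(i)^{p-1}\kappa_i\quad(i\ge1),
\]
except that $\mu_k=0$ when $\eps<0$. On $t=0$ we have $s=\eps$, so \eqref{D1} gives $[\mu_i]=d_j\eps^j/j!+O(\eps^{j+1})$.

For an integer $0\le l<k$, the quantity $[g(l)]$ is $f_2-f_6$, for $f=g$, evaluated on $s=0$ at the vertex $l$. Since $f_3-f_6=O(\eps^{k+1})$, Lemma \ref{kink} gives
\[
[g(l)]=\kappa_{k-l}\frac{\eps^{k-l}}{(k-l)!}+O(\eps^{k-l+1}).
\]
For $0<i<k$, the coefficient $\mu_i$ is a monomial in $g(0),\dots,g(i)$. The leading term of $[\mu_i]$ therefore comes from $g(i)$, whose exponent is $p+1$. At $L=k$, reflection gives $g(i)=g(j)$ and $\kappa_i\kappa_j=\Pi g(j)^2$. Hence
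\[
d_j=p(p+1)g(i)^{p-2}\kappa_i\kappa_j=p(p+1)\,\Pi\, g(j)^p .
\]
In both remaining cases, $i=0$ and $i=k$, we get $d_j=p\,g(0)^{p-1}\kappa_k=p\,\Pi\,g(j)^p$.
\end{proof}

Lemma \ref{collision} leads to a linear integral equation for $\Delta g$, which can be solved explicitly.

\begin{lemma}\label{solve}
We have $\Pi=\Pi_k$, and
\begin{align}
\Delta G&=\Pi\,(G-z\partial_zG)=-\partial_z\Pi,\label{DG}\\
\Delta\int_0^Lg^2&=\Pi\Big(g(0)^2+g(k)^2+4\sum_{j=1}^{k-1}g(j)^2-z\partial_z\int_0^kg^2\Big).\label{DG2}
\end{align}
\end{lemma}

\begin{proof}
Let $\chi(x)=\sum_j\nu_jg(j)\mathbf 1(|x-j|<1)$. Applying $\Delta$ to \eqref{qve} and using \eqref{intjump}, we obtain
\[
\cL\Delta g=\Pi\chi .
\]
Introduce the sawtooth $\beta(x)=2(x-\lfloor x\rfloor)-1$, and put $u=\beta g'+g$, where $g'$ is the pointwise derivative. As distributions on $\mathbb R$,
\begin{equation}\label{saw}
(\beta g^p)'=p\,g^{p-1}u+(2-p)g^p-\sum_j\nu_jg(j)^p\delta_j .
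\end{equation}
Integrate the case $p=1$ over $(x-1,x+1)$, for a non-integer $x\in(0,k)$. By \eqref{ode} the left side becomes $\beta g'/g^2=u/g^2-1/g$, while the right side becomes $Su+Sg-\chi$. Together with the $z$ derivative of \eqref{qve}, this gives
\begin{equation}\label{Lu}
\cL u=z-\chi,\qquad \cL\,\partial_zg=-1 .
\end{equation}
Since $\cL$ is injective on bounded functions,
\[
\Delta g=-\Pi\,(u+z\partial_zg).
\]
Integrating \eqref{saw} over $\mathbb R$ gives
\[
\int u=\sum_j\nu_jg(j)-G,\qquad \int2gu=\sum_j\nu_jg(j)^2 .
\]
Substitution into \eqref{intjump} yields \eqref{DG2} and the first equality of \eqref{DG}.

The identities \eqref{Lu} also hold for $\im z>0$. Pair the first with $\partial_zg$, and use the second together with the symmetry of $\cL$:
\[
-\int u=z\partial_zG-\sum_j\nu_jg(j)\Big(1+\frac{\partial_zg(j)}{g(j)^2}\Big).
\]
This says that $\partial_z\log\Pi=z\partial_zG-G$, which completes \eqref{DG}. Since $G=k\int\sigma(E)\,dE/(z-E)$, the function \eqref{Pik} has the same logarithmic derivative. Both functions are asymptotic to $(-1)^kz^{-2k}$ at infinity, so they are equal.
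\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The analyticity statements follow from Lemma \ref{analytic}, because $\int_0^Lf\,dx=\int(f\circ\phi)\phi'$ and $\phi'$ is affine in $\theta$. Since $\sigma=-\im G/(\pi L)$, Lemmas \ref{collision} and \ref{solve} give the $C^k$ regularity of $\sigma(E)$ and the second formula in \eqref{jumps}.

To reach the edge, consider $\sigma^2$. It is analytic on $\Omega_{k-1}$ and on $\Omega_k$, with a simple zero at $E=E_*$. The two continuations differ by $O(\eps^{k+1})$ for $|E|<E_*(k)$. By analyticity the same holds near $\pm E_*(k)$, and $\Delta(\sigma^2)$ is analytic on $[-E_*,E_*]$. Inside this interval,
\[
\Delta(\sigma^2)=-\frac{2\sigma}{\pi k}\im\big(\Pi\,(G-E\,\partial_EG)\big).
\]
As $E\uparrow E_*$, part 2 of Lemma \ref{analytic} shows that $\sigma G\to0$ and that $\sigma\,\partial_EG$ stays bounded. Also $\Pi$ tends to $(-1)^k\prod_{j<k} g_*(j)g_*(j+1)$, which is real and nonzero. Therefore
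\[
\Delta(\sigma^2)(E_*)=-E_*\Pi(E_*)\,\partial_E(\sigma^2)(E_*)\ne0 .
\]
The simple zeros of the two continuations thus differ by $E_*\Pi(E_*)\eps^{k+1}/(k+1)!+O(\eps^{k+2})$. This is the assertion about the edge. Finally, $\Delta(\sigma^2)=2\sigma\Delta\sigma$ is analytic on a compact interval and is not identically zero, so it has finitely many zeros.
\end{proof}

\begin{remark}
The first transition can be seen in the fourth moment. Expanding \eqref{qve} at infinity gives
\[
L\int E^4\sigma\,dE=2\int_0^L(S1)^2\,dx=8L-\tfrac{20}3+\tfrac23\max(2-L,0)^3 .
\]
The third derivative jumps by $4$ at $L=2$, consistently with $-\Pi_2'(z)\sim4z^{-5}$. The variance of $\sigma$ is $2-1/L$, so for $L\ge2$ the normalised fourth moment is $L(8L-\frac{20}3)/(2L-1)^2$. The point $c=\frac25$ is the maximum of this rational function. The formula in \cite{OS} is derived for $b\le N/2$, a range which ends exactly at the singularity.
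\end{remark}

\section{Phase transitions in the eigenvectors}\label{vectors}

The jump of $\iota$ is a sum of terms of both signs. At the centre of the spectrum we can show that they do not cancel.

\begin{lemma}\label{ineq}
For $L=k\ge2$ and $z=0$,
\[
2\int_0^kv^2<v(0)^2+v(k)^2+4\sum_{j=1}^{k-1}v(j)^2 .
\]
\end{lemma}

\begin{proof}
The symmetry of $\rho$ in $E$ gives $g=-\ii v$, so $v\,Sv=1$. By Lemma \ref{bounds}, the integral of $v$ over any interval of length $1$ is at most $1$. Hence $v\ge\frac12$ on $[0,k]$.

Let $1\le j\le k-2$ and $\mu=\int_j^{j+1}v$. On $[j,j+1]$ we have $Sv\ge\mu+\frac12$, and so $v\le1/(\mu+\frac12)$. Integrating gives $\mu(\mu+\frac12)\le1$, whence $\mu<\frac45$. Both $v(j)$ and $v(j+1)$ are at least $1/(1+\mu)>\frac59$. Therefore
\begin{equation}\label{inner}
\int_j^{j+1}v^2\le\frac{\mu}{\mu+\frac12}<\frac8{13}<\frac{50}{81}<v(j)^2+v(j+1)^2 .
\end{equation}
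On $(0,1)$ put $a(x)=v(x)v(x+1)$. By \eqref{ode},
\[
(\log v)'=-a,\qquad(\log a)'=-v(x+1)v(x+2)\le0 .
\]
So $\log v$ is convex on $[0,1]$, and hence so is $v^2$. This gives
\[
2\int_0^1v^2\le v(0)^2+v(1)^2<v(0)^2+2v(1)^2 .
\]
Add this inequality, its mirror image on $[k-1,k]$, and twice the inequalities \eqref{inner}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We have $\iota=L\int v^2/(\int v)^2$. The square root factors cancel, so $\iota$ is analytic on $\Omega_n$ by Lemma \ref{analytic}. With $\hat\sigma=\sigma/\sqrt{E_*^2-E^2}$,
\begin{equation}\label{yform}
y=E_*^2\int_{-1}^1(\iota\hat\sigma)(E_*t)\sqrt{1-t^2}\,dt,
\end{equation}
which is analytic on $[n,n+1]$.

By Lemma \ref{collision} and Theorem \ref{T1}, the two continuations at $L=k$ of each of $E_*$, $\iota(E)$ and $\hat\sigma(E)$ differ by $O(\eps^{k+1})$. This holds first for $|E|<E_*(k)$, and then by analyticity on a neighbourhood of the closed interval. So $\iota(E)$ is $C^k$, and by \eqref{yform} so is $y$.

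At $z=0$ we have $\iota=L\int g^2/G^2$ and $\Pi=\prod_{j<k}v(j)v(j+1)>0$. Equations \eqref{DG} and \eqref{DG2} give
\[
\frac{\Delta\iota(0)}{\iota(0)}=\Pi\left(\frac{v(0)^2+v(k)^2+4\sum_{j=1}^{k-1}v(j)^2}{\int_0^kv^2}-2\right),
\]
which is positive by Lemma \ref{ineq}. Since $\Delta\iota$ is analytic on $[-E_*,E_*]$, it has finitely many zeros.
\end{proof}

It remains to connect $\iota$ with the matrix, whose entries are from now on Gaussian. Put
\[
w(x,E)=\frac{\rho(x,E)}{\sigma(E)},\qquad x_i=\frac{Li}N,\qquad \alpha=\frac1{30}.
\]
By Lemma \ref{analytic}, $w$ is continuous on $[0,L]\times[-E_*,E_*]$. Partition the indices into blocks of consecutive integers, each block $B$ having a size $r\in[N^{2\alpha},3N^{2\alpha}]$. For random variables indexed by the eigenvectors, write
\[
\|Z_j\|_{\rm av}^2=\frac1N\sum_{j=1}^N\E|Z_j|^2 .
\]
The first lemma below finds the mass of an eigenvector on a block. The second shows that its direction within the block is close to uniform. Both hold uniformly in $B$ and $i\in B$, and both are proved in the appendix.

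\begin{lemma}\label{que}
Let $X_j=\frac Nr\sum_{l\in B}|\psi_l^{(j)}|^2$. Then $\|X_j-w(x_i,q_j)\|_{\rm av}\to0$.
\end{lemma}

\begin{lemma}\label{rot}
There are random vectors $\tilde\psi^{(j)}$, each of whose restrictions to $B$ has an orthogonally invariant law, such that $\big\|N|\tilde\psi_i^{(j)}|^2-N|\psi_i^{(j)}|^2\big\|_{\rm av}\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}]
By invariance we may write $N|\tilde\psi^{(j)}_i|^2=\tilde X_j\,r\xi_{ij}^2$ for $i\in B$, where $(\xi_{ij})_{i\in B}$ is uniform on the unit sphere and independent of $\tilde X_j$. Averaging Lemma \ref{rot} over $B$ gives $\|\tilde X_j-X_j\|_{\rm av}\to0$. Since $\E(r\xi_{ij}^2)^2\le3$, the two lemmas imply
\begin{equation}\label{approx}
\big\|N|\psi_i^{(j)}|^2-w(x_i,q_j)\,r\xi_{ij}^2\big\|_{\rm av}\to0
\end{equation}
uniformly in $i$. As $\E\,r\xi_{ij}^2=1$, it follows that
\[
Y(Q)=N^{-2}\sum_{i,j}w(x_i,q_j)^2+o(1)\to y .
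\]

Next, $NI_4(\psi^{(j)})=\frac1N\sum_i(N|\psi^{(j)}_i|^2)^2$. By \eqref{approx} and the Cauchy--Schwarz inequality we may replace this by
\[
\frac1N\sum_iw(x_i,q_j)^2(r\xi_{ij}^2)^2,
\]
with an error whose mean absolute value, averaged over $j$, tends to zero. On each block $w$ varies by $o(1)$, and $\frac1r\sum_{i\in B}(r\xi_{ij}^2)^2\to3$ in mean. This proves the first limit of the theorem. Averaging over $j$ gives the second.
\end{proof}

\section{Conclusion}

Between the bandwidths $N/(k+1)$ and $N/k$, the limiting level density and inverse participation ratios vary analytically. At $b=N/k$ the two ends of the matrix are just $k$ hops apart, and a transition of order $k+1$ appears in both the eigenvalues and the eigenvectors. Three problems remain open.
\begin{enumerate}
\item Is $\Delta y\ne0$ for every $k$? Theorem \ref{T3} leaves open a cancellation between different energies.
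\item Where exactly is the maximum of $y$? Our results show that a peak near $c=\frac25$ is smooth, but they do not locate it.
\item Does Theorem \ref{T2} hold for non-Gaussian entries? The proof of Lemma \ref{rot} depends on Gaussianity.
\end{enumerate}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{bounds}]
With $\eta=\im z$, the imaginary part of \eqref{qve} is
\begin{equation}\label{ward}
v=|g|^2(\eta+Sv).
\end{equation}
Thus $K(v/|g|)\le v/|g|$, and the Schur test gives $\|K\|\le1$. Testing $K$ on $|g|\mathbf 1_I$ gives $(\int_I|g|^2)^2\le\int_I|g|^2$, so $\int_I|g|^2\le1$.

By \eqref{ode} and the Cauchy--Schwarz inequality, $\log|g|$ varies by at most $2$ on any unit interval in $[0,L]$. Each such interval contains a point where $|g|\le1$, so $|g|\le e^2$. In the discrete case we use $b$ consecutive indices and the inequality
\[
\Big|\log\Big|\frac{m_{i+1}}{m_i}\Big|\Big|\le(|m_i|+|m_{i+1}|)\Big|\frac1{m_{i+1}}-\frac1{m_i}\Big|
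=\frac{(|m_i|+|m_{i+1}|)\,|m_{i+b}-m_{i-b+1}|}b,
\]
where $m$ is extended by zero. This gives $|m_i|\le e^4$.

The lower bound and the Lipschitz bound now follow from the equation. By \eqref{ward}, $v$ is comparable to $\eta+Sv$. Hence $\max v\le C(\eta+\int v)$, while $v\ge\eta/C$ and $v\ge S^\ell v/C^\ell$. For a fixed large $\ell$ the kernel of $S^\ell$ is bounded below, so $\max v\le C'\min v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{boundary}]
(a) For real $z>E_*$ the function $g$ is positive and decreasing in $z$. By Lemma \ref{bounds} it converges uniformly to some $g_*$, at which $\|K\|\le1$. If $\|K\|<1$, then $\cL=g_*^{-1}(1-K)g_*^{-1}$ is invertible. The implicit function theorem would then continue $g$ analytically through $E_*$, with real values on the real axis. This contradicts $E_*\in\operatorname{supp}\sigma$. So $\|K\|=1$, and the Perron--Frobenius theorem for the compact irreducible operator $K$ gives $h$.

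Let $(g_1,z_1)$ and $(g_2,z_2)$ be positive solutions, and suppose that the first has a positive null vector $h_1$. By the strict convexity of $1/g$,
\[
z_2-z_1\ge-(g_1^{-2}-S)(g_2-g_1),
\]
with equality everywhere only if $g_2=g_1$. Pairing with $h_1$ gives $z_2\ge z_1$, strictly unless $g_2=g_1$. If both solutions have positive null vectors, then exchanging them proves the uniqueness in (a). Taking $g_1=g_*$ also shows that there is no positive solution with $z<E_*$.

(b) By Lemma \ref{bounds}, $g$ has a uniform limit along some sequence $z\to E$. The limit solves \eqref{qve}, with $v\ge0$ and $\|K\|\le1$. It is not real: otherwise it would have constant sign, and $\pm g$ would be a positive solution with parameter $\pm E<E_*$. So $v\not\equiv0$, and \eqref{ward} gives $v>0$ everywhere.

Suppose that $\cL f=0$ with $f\ne0$. Then $u=f/|g|$ satisfies $u=(g/|g|)^2Ku$, so $|u|\le K|u|$. Since $\|K\|\le1$, we get $|u|=|Ku|=K|u|$. Hence $u$ has no zeros and has constant argument. This forces $g^2>0$, a contradiction.

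So $\cL$ is invertible, and there is an analytic solution near $E$ with $v>0$. By uniqueness it agrees with $g$ for $\im z>0$.
\end{proof}

Lemma \ref{bounds} verifies the boundedness hypothesis of Proposition \ref{local} for $W=H/\sqrt b$, and the hypotheses on the variances hold because $b\asymp N$. Since $R$ has a Lipschitz constant polynomial in $N$, the resolvent estimate holds simultaneously for all bounded $z$ in its range. All variables below have polynomially bounded moments, so bounds in the sense of $\prec$ pass to expectations. We set
\[
\eta=N^{\alpha-1},\qquad\Psi=(N\eta)^{-1/2}=N^{-\alpha/2}.
\]

\begin{proof}[Proof of Lemma \ref{que}]
Let $z=E+\ii\eta$ and $v=-\im m(z)$. For $|E|\le C_0+1$ put
\[
\omega(E)=\frac{r^{-1}\sum_{l\in B}v_l}{N^{-1}\sum_lv_l},
\]
and put $\omega(E)=0$ otherwise. By Lemma \ref{bounds}, $\omega$ is bounded. Let $A$ be the diagonal matrix with entries $a_l=\frac Nr\mathbf 1_B(l)-\omega(E)$, and consider
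\[
\Theta(E)=\tr(RAR^*A)=\sum_{j,j'}\frac{\langle\psi^{(j)},A\psi^{(j')}\rangle^2}{(z-\lambda_j)(\bar z-\lambda_{j'})},
\]
where the $\lambda_j$ are the eigenvalues of $W$.

For $j\ne j'$ the numerator does not depend on $E$, and
\[
\operatorname{Re}\int_{\mathbb R}\frac{dE}{(z-\lambda_j)(\bar z-\lambda_{j'})}=\frac{4\pi\eta}{4\eta^2+(\lambda_j-\lambda_{j'})^2}>0 .
\]
For $j=j'$ the numerator is $(X_j-\omega(E))^2$. Let $\bar\omega(\lambda)$ be the mean of $\omega$ over $[\lambda-\eta,\lambda+\eta]$. Dropping the off-diagonal terms and using Jensen's inequality, we get
\begin{equation}\label{lower}
\frac1N\sum_j\big(X_j-\bar\omega(\lambda_j)\big)^2\le\frac\eta N\int_{\mathbb R}\Theta(E)\,dE .
\end{equation}
The integral of $|\Theta|$ over $|E|>C_0+1$ is at most $2N^2/r$ when $\|W\|\le C_0$, and is always at most $\pi N^2/(r\eta)$. This range therefore contributes $o(1)$ to the expectation of the right side.

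For $|E|\le C_0+1$ we have $\E\Theta=a^\top Ta$, where $T_{il}=\E|R_{il}|^2$. Let $R^{(i)}$ be the resolvent with row and column $i$ removed. For $l,u\ne i$,
\[
R_{il}=R_{ii}\sum_{u'\ne i}W_{iu'}R^{(i)}_{u'l},\qquad R^{(i)}_{ul}=R_{ul}-\frac{R_{ui}R_{il}}{R_{ii}} .
\]
Take the squared modulus of the first identity, replace $R_{ii}$ by $m_i$, and average over row $i$, which is independent of $R^{(i)}$. Then use the second identity to return to $R$. By Proposition \ref{local}, each replacement makes an error $\prec\Psi^3$, and the terms $u\in\{i,l\}$ contribute $O(1/N)$. Thus, for every $\tau>0$,
\[
T_{il}=|m_i|^2(ST)_{il}+\mathcal E_{il},\qquad|\mathcal E_{il}|\le CN^\tau\Psi^3+C\delta_{il}.
\]
Since $\|a\|_1\le CN$ and $\|a\|_\infty\le CN/r\le CN\Psi^4$, we have $\|\mathcal Ea\|_\infty\le CN^{1+\tau}\Psi^3$.

Put $t_i=(Ta)_i/v_i$ and $f_i=(\mathcal Ea)_i/v_i$. The discrete form of \eqref{ward} turns the equation for $T$ into
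\[
t_i=(1-\zeta_i)(Pt)_i+f_i,\qquad P_{iu}=\frac{S_{iu}v_u}{(Sv)_i},\qquad\zeta_i=\frac\eta{\eta+(Sv)_i}.
\]
The matrix $P$ is stochastic, so $\|t\|_\infty\le\|f\|_\infty/\min\zeta$. Lemma \ref{bounds} gives $\max\zeta\le C\min\zeta$, and hence $\|t-Pt\|_\infty\le C\|f\|_\infty$. It also gives $(P^\ell)_{iu}\ge1/(CN)$ for a fixed $\ell$. So $P^\ell$ contracts $\osc t=\max t-\min t$ by a fixed factor, and $\osc t\le C\|f\|_\infty$.

We chose $\omega$ so that $\sum_ia_iv_i=0$. Therefore
\[
|a^\top Ta|=\Big|\sum_ia_iv_it_i\Big|\le\|a\|_1\max v\,\osc t\le CN^{2+\tau}\Psi^3 .
\]
The expectation of the right side of \eqref{lower} is thus $O(N^\tau\Psi)+o(1)$, which tends to zero for small $\tau$.

It remains to replace $\bar\omega(\lambda_j)$ by $w(x_i,q_j)$. For fixed $z$ with $\im z>0$, the equicontinuity in Lemma \ref{bounds} and uniqueness for \eqref{qve} give $\max_i|m_i-g(x_i)|\to0$. By the H\"older bound in Proposition \ref{local}, this holds uniformly on bounded sets of $z$, up to the real axis. So $\bar\omega(\lambda)-w(x_i,\lambda)\to0$ uniformly on compact subsets of $(-E_*,E_*)$.

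The empirical eigenvalue distribution converges in probability to $\sigma$, which is positive on this interval. Hence $\lambda_j-q_j\to0$ in probability, uniformly for $j/N$ in compact subsets of $(0,1)$. Since $\bar\omega$ and $w$ are bounded, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rot}]
Call an index $u\notin B$ \emph{common} if $|u-l|<b$ for every $l\in B$. Form $\tilde W$ from $W$ by setting $W_{lu}$ and $W_{ul}$ to zero whenever $l\in B$ and $u$ is not common. The remaining columns $(W_{lu})_{l\in B}$ are independent isotropic Gaussian vectors. So the law of $\tilde W$ is invariant under orthogonal transformations of the coordinates in $B$. Choose $(\tilde\psi^{(j)})_j$ uniformly among the ordered orthonormal eigenbases of $\tilde W$. These vectors have the required invariance.

The difference $V=W-\tilde W$ is supported on $B'\times B'$, for a set $B'\supset B$ of at most $3r$ indices. With overwhelming probability $\|V\|\le N^{3\alpha-1/2}$. Let $R'$ and $\tilde R'$ be the $B'\times B'$ blocks of the two resolvents. If $\|R'\|\|V\|\le\frac12$, then $z-W+sV$ is invertible for $0\le s\le1$, and
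\begin{equation}\label{pert}
\tilde R'=(1+R'V)^{-1}R',\qquad\|\tilde R'-R'\|\le2\|R'\|^2\|V\| .
\end{equation}
For bounded $z$ with $\im z=N^{\tau-1}$, Proposition \ref{local} gives $\|R'\|\le Cr$ with overwhelming probability, and then \eqref{pert} gives $|\tilde R_{ii}|\le C$. Taking $\operatorname{Re}z$ to be an eigenvalue of $\tilde W$, we conclude that $N|\tilde\psi^{(j)}_i|^2\prec1$.

Let $\delta=N^{-1-\alpha}$, and call $\lambda_j$ \emph{isolated} if no other eigenvalue of $W$ lies within $2\delta$ of it. Partition the indices into intervals with lengths in $[b/3,b]$. Comparing variances shows that $\sqrt6\,W$ has the law of a direct sum of GOE matrices on these intervals plus an independent symmetric matrix. So Proposition \ref{minami} applies after conditioning.

Cover $[-C_0,C_0]$ by $O(1/\delta)$ intervals of length $4\delta$, each overlapping the next by half. We find that the expected number of eigenvalues that are not isolated is $O(N^2\delta)=O(N^{1-\alpha})$. Since $N|\psi_i^{(j)}|^2\prec1$ and $N|\tilde\psi_i^{(j)}|^2\prec1$, these eigenvalues contribute $o(1)$ to the norm in the lemma.

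Now let $\lambda_j$ be isolated, let $|z-\lambda_j|=\delta$, and put $z'=\lambda_j+\ii\eta$. Every eigenvalue $\lambda$ of $W$ satisfies $|\lambda-z|\ge\delta$, and hence $|\lambda-z'|\le3(\eta/\delta)|\lambda-z|$. The spectral decomposition gives, with overwhelming probability,
\[
|R_{lu}(z)-R_{lu}(z')|\le6\,\frac\eta\delta\,\max_{l'}|\im R_{l'l'}(z')|\le CN^{2\alpha}.
\]
So $\|R'\|\le CN^{4\alpha}$ on the circle, and \eqref{pert} applies there. No eigenvalue of $W-sV$ crosses the circle as $s$ runs from $0$ to $1$. It therefore encloses the $j$th eigenvalue of $\tilde W$ and no other. Integrating \eqref{pert} around it gives
\[
N\Big||\tilde\psi_i^{(j)}|^2-|\psi_i^{(j)}|^2\Big|\le CN\delta\,N^{8\alpha}N^{3\alpha-1/2}=CN^{-1/6},
\]
which completes the proof.
\end{proof}

\end{document}
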